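# Adaptation Signatures of Bayes-Optimal Neural Codes: Exact Converses to Histogram Equalization

Claude

*Autonomous unpublished manuscript*

## Abstract

When a neural code keeps its activity histogram fixed across stimulus distributions, this is commonly read as evidence that it maximizes mutual information (infomax). Here we examine this inference without the Fisher approximation. We consider codes that are optimal for a Bayesian decision task among all maps from stimuli, of any dimension, to the parameters of a fixed encoding model.

For noiseless neurons with finitely many responses, invariance under a single constraint implies infomax, provided that no finite amount of information exhausts the task. With noise this implication is false: we give a counterexample for a binary neuron at every error probability in $(0,1/2)$. Our main result restores it for regular encoding models, which include standard Poisson and Gaussian populations at any noise level. If the histogram is invariant at every price of activity, and the benefit of coding decays at least polynomially at high prices, then the code is infomax, whatever the task. Finally, for regular models and uniformly bounded payoffs, mean activity as a function of stimulus distribution and price determines the Bayes regret of the task, through an exact closed-loop formula.

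## 1 Introduction

Sensory neurons often compensate for changes in their inputs. Fly visual neurons equalize their response histogram [1] and rescale their tuning with the stimulus variance [2], while cortical populations maintain their mean rates under biased stimulus ensembles [3]. Infomax predicts such behavior, because its optimal activity distribution depends only on the noise and cost of activity [4, 5]. Experimenters need the converse. Could a code optimized for a different purpose show the same signature?

Most comparisons between objectives use Fisher information [6, 7]. Within that framework, Rast and Drugowitsch [8] solved the inverse problem for monotone codes of a scalar stimulus. They showed that only the logarithmic objective gives an invariant histogram, and that a fixed point of adaptation reveals the constraint independently of the objective. Fisher information can, however, misjudge codes at realistic noise levels [9], which has motivated exact Bayesian formulations [10]. In Bayesian decision theory, mutual information has been characterized by a data-processing axiom on the objective [11] and, as a cost of attention, by invariance of choices across decision problems [12]. Neither result applies to the marginal activity of one fixed population.

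In this work we prove exact counterparts of the tests in [8] for Bayesian tasks, with no parametric form for the loss. We first treat a fixed constraint, where the histogram test is valid without noise under a non-satiation condition, but fails with noise. We then let the price of activity vary. Under a decay condition at high prices, this makes the test valid in every regular encoding model, and homeostasis of the mean activity already forces that mean to follow the infomax prediction. Lastly, when payoffs are uniformly bounded, we recover the task's Bayes regret from mean activity.

## 2 Results

We state the model and theorems here. Complete proofs are in the supplementary material.

### 2.1 Approach

Stimuli $s$ lie in an atomless standard probability space $(S,m)$, such as $[0,1]^d$. The experimenter may choose any stimulus distribution from the set $\mathcal P$ of bounded probability densities.

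As in [8], a fixed encoding model $p(r\mid\theta)$ generates responses from a parameter $\theta\in\Theta$. Parameter and response spaces are standard Borel. A *code* is any measurable map $\theta(s)$, and its *histogram* $q$ is the distribution of $\theta(s)$. The transmitted information $I(s;r)=I(\theta;r)$ depends only on $q$, and we write it as $I(q)$. Logarithms are natural, $H$ is entropy, and $h$ is binary entropy.

A *task* is a nonempty family $\mathcal U$ of bounded measurable payoff functions $u(s)$, one for each action, such that
$$G(p)=\sup_{u\in\mathcal U}\int u\,p\,dm<\infty\qquad\text{for all }p\in\mathcal P .$$
The bound may differ between payoffs unless we say otherwise.

A *readout* is a finite-valued random variable $Y$ jointly distributed with $s$. Writing $p_Y\in\mathcal P$ for the posterior, its value [13] is
$$v_p(Y)=\mathbb E\,G(p_Y)-G(p)=\sup_{(u_y)}\mathbb E\,u_Y(s)-G(p).\tag{1}$$
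The value $v_p(\theta)$ of a code is the supremum of $v_p(Y)$ over finite-valued functions $Y$ of its response.

Estimation and classification are tasks in this sense. So is the *log score*, whose payoffs are $\log g$ for densities $g$ bounded away from zero and infinity. It gives $v_p(\theta)=I(q)$.

We assume throughout that the optimization problems below have finite, attained maxima, and that adaptation selects a maximizer.

### 2.2 Signatures under a fixed constraint

Let $Q$ be a set of admissible histograms, for example $\{q:\mathbb E_qC\le M\}$ for an activity cost $C(\theta)$. The adapted code maximizes $v_p(\theta)$ among codes with histogram in $Q$. Denote its histogram by $q_p$.

#### 2.2.1 Without noise, the most equalized histogram reveals the constraint

We need to assume that information matters, since a constant payoff makes every code optimal. Fix one $p_0\in\mathcal P$ and let
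$$\Gamma(R)=\sup\{v_{p_0}(Y):I(s;Y)\le R\},\qquad 0\le R\le\infty .$$
Call the task *insatiable* if $\Gamma(R)<\Gamma(\infty)$ for every finite $R$. Squared error on $[0,1]^d$ and the log score are examples.

**Theorem 1.** *Let $\Theta$ have $k\ge2$ elements and let $r=\theta$. For $0<\gamma\le1/4$, put $R_\gamma=2+\log(2k/\gamma^2)$. If $\Gamma(R_\gamma)<\Gamma(\infty)$, then*
$$\sup_{p\in\mathcal P}H(q_p)\ \ge\ \sup_{q\in Q}H(q)-h(2\gamma)-2\gamma\log k .\tag{2}$$
*For an insatiable task the two suprema are therefore equal. If in addition $q_p$ does not depend on $p$, it maximizes mutual information over $Q$.*

This is a counterpart of the objective-independent fixed point of [8]. Take $Q=\{q:\mathbb E_qC\le M\}$ with $M>\min C$, and suppose that the uniform histogram exceeds the budget. The entropy maximizer is $q^*\propto e^{-\beta C}$ with $\beta>0$, and
$$D_{\rm KL}(q\|q^*)\le H(q^*)-H(q)\qquad(q\in Q).$$
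For an insatiable task, any sequence of stimulus distributions that drives the adapted response entropy to its supremum thus drives $q_p$ to $q^*$. This determines $C$ up to scale and offset without knowledge of the task. For a non-adapting system, the related search over input ensembles was proposed in [14].

For a fixed task with uniformly bounded payoffs, Eq. (2) also holds in the limit of small noise (Sec. S2.4).

#### 2.2.2 Noise permits invariance without information maximization

At fixed positive noise, the conclusion can fail even for tasks close to the log score.

**Theorem 2.** *Let $\theta,r\in\{0,1\}$, with $\Pr(r\ne\theta\mid\theta)=\eta\in(0,1/2)$, and impose $\Pr(\theta=1)\le1/2$. For every $t<1/2$ sufficiently close to $1/2$, there is a task with the following properties.*

1. *For all $p$ and all readouts, $|v_p(Y)-I(s;Y)|\le\log(1/\eta)$. In particular, the task is insatiable.*
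2. *Every $p\in\mathcal P$ has an optimal code, and every optimal code has $\Pr(\theta=1)=t$.*

Infomax requires $\Pr(\theta=1)=1/2$. This neuron therefore shows perfect invariance while leaving part of its capacity unused. The constraint serves only to exclude the relabeled code.

### 2.3 Signatures under a variable price

Now let activity have a measurable cost $C:\Theta\to[0,\infty)$ and a price $\lambda>0$. The adapted code attains
$$W_p(\lambda)=\max_{\theta(\cdot)}\ \big\{v_p(\theta)-\lambda\,\mathbb E_p C(\theta(s))\big\},\tag{3}$$
where the maximum is over codes of finite mean cost. Write $q_{p,\lambda}$ for its histogram and $M_p(\lambda)$ for its mean cost, which we call its mean activity. Changing $\lambda$ is equivalent to rescaling the rewards of the task.

We call the encoding model *regular* if it satisfies three conditions.

- There is a resting parameter $\theta_{\rm off}$ of zero cost, and $p(\cdot\mid\theta)\to p(\cdot\mid\theta_{\rm off})$ in total variation as $C(\theta)\to0$.
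- Some parameter $\theta_{\rm on}$ has a response distribution different from the resting one.
- $\sup\{I(q):\mathbb E_qC\le M\}$ is finite for each finite $M$.

One example is a finite Poisson population with rates between a positive spontaneous rate and a peak rate, where $C$ is the mean evoked spike count. Another is additive Gaussian noise with $C=\|\theta\|^2$.

#### 2.3.1 Invariance at every price implies information maximization

**Theorem 3.** *Consider a regular encoding model and any task. Assume that:*

1. *for each $p$ there is $\alpha>0$ such that $W_p(\lambda)=O(\lambda^{-\alpha})$ as $\lambda\to\infty$;*
2. *mean activity is homeostatic, that is, $M_p(\lambda)=M(\lambda)$ for all $p\in\mathcal P$ and $\lambda>0$.*

*Then there is a single constant $a\in[0,\infty)$ such that, for all $p$ and $\lambda$,*
$$W_p(\lambda)=\int_\lambda^\infty M(\lambda')\,d\lambda'=\sup_q\ \big\{a\,I(q)-\lambda\,\mathbb E_qC\big\},\tag{4}$$
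*where $q$ ranges over histograms of finite mean cost. The supremum is unchanged if $q$ is restricted to the adapted histograms $\{q_{p,\lambda}:p\in\mathcal P\}$.*

*In particular, if $q_{p,\lambda}$ does not depend on $p$, then every adapted code transmits the largest mutual information possible at its mean cost.*

The first assumption holds whenever the code falls silent at some finite price. Infomax codes do so in both examples above, because there $I(q)$ is at most a constant times $\mathbb E_qC$.

Conversely, if histograms $q_\lambda$ attain the suprema in Eq. (4), they are optimal at every $p$ for $a$ times the log score. Subject to the decay assumption, the invariant families of optimal histograms are therefore exactly the infomax families.

The proof rests on the fact that a posterior is itself a possible stimulus distribution. Under homeostasis, one use of the population is worth the same amount at every posterior, so its value accumulates linearly under repeated use. Over many uses, one channel can simulate another at an exchange rate set by mutual information [15]. The only values consistent with these exchanges are those in Eq. (4).

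Invariance also reveals the cost. If $\Theta$ is finite and $a>0$, the first-order condition for Eq. (4) gives, for every parameter in use,
$$\lambda C(\theta)=a\,D_{\rm KL}\big(p(r\mid\theta)\,\|\,p_\lambda(r)\big)-W_p(\lambda),$$
where $p_\lambda(r)$ is the invariant response distribution. This formula is known for capacity-achieving inputs [16]. Theorem 3 justifies using it without assuming infomax.

#### 2.3.2 A closed-loop formula recovers the task from mean activity

When mean activity does depend on $p$, that dependence identifies the task. Suppose that the payoffs are uniformly bounded, and let $\bar u$ be their essential supremum. The *Bayes regret* is
$$L(p)=\int\bar u\,p\,dm-G(p)=\sup_Yv_p(Y).$$
Since $v_p(Y)=L(p)-\mathbb E\,L(p_Y)$, knowing $L$ is equivalent to knowing the value of every readout at every $p$.

A *loop* draws $s\sim p$ once and observes it repeatedly. At step $n=0,1,\dots$, it uses $Y_1,\dots,Y_n$ to choose a code of finite mean cost and a finite-valued function $Y_{n+1}$ of a fresh response. Let $p^{(n)}$ be the posterior after $n$ steps. The loop is *complete* if $s$ is almost surely a function of $(Y_1,Y_2,\dots)$. These notions do not involve the task.

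**Theorem 4.** *Consider a regular encoding model and a task with uniformly bounded payoffs. Let*
$$A(p)=\int_0^\infty M_p(\lambda)\,d\lambda$$
*be the area under the activity–price curve. Then, for every $p\in\mathcal P$,*
$$L(p)=\inf_{\text{complete loops}}\ \mathbb E\sum_{n=0}^\infty A\big(p^{(n)}\big).\tag{5}$$

Given the encoding model, mean activity thus determines the value of every code, with no measurement of tuning curves or behavior. Recovering values by integrating over incentives is a standard envelope argument (compare [17]). Eq. (5) supplies the further step from the value of one noisy population to the whole task.

Relative errors are not amplified: if two such tasks satisfy $A_1\le(1+\epsilon)A_2$ on $\mathcal P$, then $L_1\le(1+\epsilon)L_2$. Moreover, a positive constant $A$ would make $L$ infinite. Hence no uniformly bounded task with $L\not\equiv0$ is homeostatic at every price.

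## 3 Discussion

Whether histogram invariance is evidence for infomax depends on the experiment. For insatiable tasks, varying the stimulus distribution suffices in finite noiseless models, but not in general with noise. Varying the price as well suffices under the assumptions of Theorem 3.

That theorem identifies the code as infomax, and it cannot be strengthened to identify the objective as $I(s;r)$. On $[0,1]^2$, for instance, the log score for one coordinate has the same optimal histograms as the log score for both.

Our results concern optimization over all measurable codes, so they complement the monotone theory of [8]. They use all bounded stimulus densities and give no finite-sample guarantees. We also do not identify an unknown cost and an arbitrary task jointly at finite noise: Theorem 4 requires the priced activity to be measured.

# Supplementary material

## S1 General properties of value

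**Chain rule.** Convexity of $G$ gives $v_p(Y)\ge0$, and Eq. (1) gives
$$v_p(Y,Z)=v_p(Y)+\mathbb E\,v_{p_Y}(Z),$$
where the last term uses the conditional law of $(s,Z)$ given $Y$. Adding a readout therefore never lowers value. For a loop, writing $Y^n=(Y_1,\dots,Y_n)$,
$$v_p(Y^n)=\mathbb E\sum_{j<n}v_{p^{(j)}}(Y_{j+1}).\tag{6}$$
Because the noise is fresh, each term is at most the value at $p^{(j)}$ of the code used in that step.

**Guessing.** If a readout $X$ can be guessed from $Y^n$ with error probability tending to zero, then
$$v_p(X)\le\lim_n v_p(Y^n).\tag{7}$$
Indeed, for guesses $\hat X_n$ and any fixed finite list of bounded payoffs, $\mathbb E\,u_{\hat X_n}(s)\to\mathbb E\,u_X(s)$.

**Envelope formula.** The function $W_p$ is finite, nonnegative and convex on $(0,\infty)$, and $-M_p(\lambda)$ is a subgradient at $\lambda$. Hence
$$W_p(\lambda)-W_p(\lambda')=\int_\lambda^{\lambda'}M_p(x)\,dx.\tag{8}$$

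## S2 Noiseless codes: proof of Theorem 1

Put $J=\sup_pH(q_p)$ and $\varepsilon=h(2\gamma)+2\gamma\log k$. If Eq. (2) fails, some $q'\in Q$ has
$$\delta:=H(q')-\varepsilon-J>0 .$$
We will turn any readout under $p_0$ into one with no less value and with information at most $R_\gamma$. This contradicts $\Gamma(R_\gamma)<\Gamma(\infty)$.

### S2.1 Ensembles of posteriors

We first show that randomization does not help. The theorem of [18] states the following. Given finitely many finite atomless signed measures $\nu_i$, and finitely many measurable functions $e_x\ge0$ summing to one, there is a partition $(S_x)$ with $\nu_i(S_x)=\int e_x\,d\nu_i$ for all $i,x$.

Let $X$ be a readout with law $q'$ under a prior $p$, and fix payoffs $u_x$. Apply the theorem to $e_x=\Pr(X=x\mid s)$ and the measures $p\,dm$ and $u_xp\,dm$. We obtain a code with histogram $q'$ and the same expected payoff. Thus *the optimal code for $p$ has value at least $v_p(X)$*.

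Let $P_0$ be the law with density $p_0$. An *ensemble* is a finite list of weights $w_i>0$ and bounded probability densities $f_i$ relative to $P_0$, with $\sum_iw_if_i=1$. Ensembles correspond to readouts through $\Pr(Y=i\mid s)=w_if_i(s)$. Their value and information are
$$\sum_iw_iG(f_ip_0)-G(p_0),\qquad \sum_iw_i\int f_i\log f_i\,dP_0 .$$

To *split* a member $(w_i,f_i)$ by a further readout $Z$ is to replace it by its posteriors, with weights $w_i\Pr(Z=z)$. This adds $w_iv_{f_ip_0}(Z)$ to the value and $w_iI(s;Z)$ to the information. Each weighted posterior is at most $w_if_i$. So if $Z$ has at most $k$ values, the member's contribution to
$$N=\sum_iw_i\|f_i\|_\infty$$
grows by a factor of at most $k$.

### S2.2 Removing information without losing value

Start from any ensemble, with information $I_0$, and mark all its members *active*. Set $T=2k/\gamma$.

In each round, let $w$ be the total active weight, and stop if $w=0$. Call an active density $f$ *sharp* if
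$$\int_{\{f>T/w\}}f\,dP_0\ge1-\gamma .$$
Let $w'$ be the total weight of the sharp members.

**Retiring round ($w'<w/2$).** Split each active, non-sharp $f$ according to the event $\{f\le T/w\}$, which has probability greater than $\gamma$ under $f$. Permanently retire the posterior on that event. Its density is at most $T/(\gamma w)$. The other posterior, if there is one, stays active.

The weight $\Delta$ retired in this round satisfies
$$\Delta\ge\gamma(w-w')\ge\gamma w/2 .$$
Value does not fall. Information rises by at most $(w-w')\log2\le\Delta\gamma^{-1}\log2$.

**Merging round ($w'\ge w/2$).** Draw sharp densities $(f_x)_{x\in\Theta}$ independently, with probabilities proportional to their weights, and let $g=\sum_xq'_xf_x$. Replace the sharp members by the finitely many possible mixtures $g$, each weighted by $w'$ times the probability of its draw. Split each $g$ by the optimal code for $gp_0$, and keep the resulting members active. This is again an ensemble, because $\mathbb E\,g=\mathbb E\,f_x$.

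For a given draw, let $X\sim q'$, and let $s$ have density $f_X$ relative to $P_0$. Merging loses value $v_{gp_0}(X)$ per unit weight. By Sec. S2.1, splitting regains at least this much.

Merging also removes information $H(q')-H(X\mid s)$, while splitting adds at most $J$. To bound $H(X\mid s)$, let $E_x=\{f_x>T/w\}$. We have $P_0(E_x)\le w/T$ and, pointwise, $\mathbb E\,f_x\le1/w'\le2/w$. Independence gives
$$\mathbb E\int_{E_y}f_x\,dP_0\le\frac2T\qquad(x\ne y).$$
Guess $X$ as the first $x$ with $s\in E_x$, and guess arbitrarily if there is none. Averaged over draws, the error probability is at most $\gamma+2k/T=2\gamma$. Fano's inequality and concavity give $\mathbb E\,H(X\mid s)\le\varepsilon$.

The round therefore lowers information by at least $\delta w'\ge\delta w/2$.

### S2.3 Bounding the remaining information

Let $w^{(n)}$ be the active weight after $n$ rounds. The total retired weight is at most one, and information is nonnegative. Hence
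$$\sum_{\rm retiring}w^{(n)}\le\frac2\gamma,\qquad \sum_{\rm merging}w^{(n)}\le\frac2\delta\Big(I_0+\frac{\log2}{\gamma}\Big).\tag{9}$$
The sequence $w^{(n)}$ is nonincreasing and summable, so $nw^{(n)}\to0$.

Forming mixtures does not increase $N$, and splitting multiplies it by at most $k$. After $n$ rounds, therefore, $N\le k^nN_0$, where $N_0$ is its initial value. By Jensen's inequality, the active members carry information at most
$$w^{(n)}\log\big(k^nN_0/w^{(n)}\big)\longrightarrow0 .$$
The retired members carry at most
$$\sum_n\big(w^{(n)}-w^{(n+1)}\big)\log\frac{T}{\gamma w^{(n)}}\le\int_0^1\log\frac{T}{\gamma w}\,dw=R_\gamma-1 .$$
After finitely many rounds, the information is at most $R_\gamma$ and the value has not fallen. This proves Eq. (2). Letting $\gamma\to0$ proves the statement for insatiable tasks. ∎

### S2.4 Small noise

Fix a task with $|u|\le b$ for all payoffs and with $\Gamma(R_\gamma)<\Gamma(\infty)$. Consider models with responses in $\Theta$ and $\Pr(r\ne\theta\mid\theta)\le\eta$. Then Eq. (2) holds with $\liminf_{\eta\to0}$ on its left side.

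Otherwise, we could choose $q'$ and $\delta>0$ with $H(q')-\varepsilon-J\ge\delta$ along a sequence $\eta\to0$. Run the same procedure, splitting each mixture by the response of its optimal code. The information bounds are unchanged, and a merging round now loses at most $2b\eta w'$ in value. By Eq. (9), the total loss for any fixed initial readout is $O(\eta)$. This again gives $\Gamma(\infty)\le\Gamma(R_\gamma)$.

## S3 An invariant code that is not infomax: proof of Theorem 2

We build two actions for each prior, designed to be used together. We then show that no other pairing of actions does better.

Let $K_{r\theta}=\Pr(r\mid\theta)$ and $\kappa=e^{-h(\eta)}$. Integrals in this section are with respect to $m$, and $D(p)=\int p\log p$. For $t<1/2$, set
$$P_j=(1-t)K_{j0}+tK_{j1}\le1-t,\qquad j\in\{0,1\}.$$

### S3.1 A strict inequality

Define
$$F(y,z)=\max\{y^{1-\eta}z^\eta,\ y^\eta z^{1-\eta}\},\qquad \ell=\log\frac{1-\eta}\eta .$$
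For $y,z>0$, the weighted arithmetic–geometric mean inequality gives $F(y,z)\le\kappa(y+z)$, with equality exactly when $\log(y/z)=\pm\ell$. The ratio $F/(y+z)$ is a continuous function of $\log(y/z)$ that vanishes at $\pm\infty$. So there is $\rho=\rho(\eta)>0$ such that
$$F(y,z)\le(1-\rho)\kappa(y+z)\quad\text{whenever }\operatorname{dist}\big(\log(y/z),\{\pm\ell\}\big)\ge\ell/2.\tag{10}$$
The condition holds when $y=z$. It also holds for at least one of any two log-ratios that differ by $\ell$.

Since $(S,m)$ is atomless and standard, its σ-algebra is generated, modulo null sets, by independent Bernoulli($t$) variables $\xi_1,\xi_2,\dots$. Choose strictly positive densities $g_n$, dense in $\mathcal P$ in $L^1$, such that $g_n$ depends only on $\xi_1,\dots,\xi_{n-1}$. To obtain them, list a countable dense family of positive densities that depend on finitely many $\xi_i$, padding the list with the constant density.

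Put $b_{n,j}=g_nK_{j\xi_n}$, so that $\int b_{n,j}=P_j$. We claim that, for all $n,n',j$,
$$\int F(b_{n,j},b_{n',j})\le2\kappa(1-t)(1-\rho\eta t).\tag{11}$$

For $n=n'$ this follows from Eq. (10). Otherwise, by symmetry, take $n>n'$ and condition on $\xi_1,\dots,\xi_{n-1}$. This fixes $g_n$ and $b_{n',j}$. The two values of $\xi_n$ give log-ratios that differ by $\ell$, so Eq. (10) applies to one of them. That value contributes at least $t\eta(g_n+b_{n',j})$ to the conditional mean of $b_{n,j}+b_{n',j}$, which is at least a fraction $t\eta$ of that mean. Integrating gives the bound $2\kappa P_j(1-\rho\eta t)$, and hence Eq. (11).

Fix $t$ so close to $1/2$ that the right side of Eq. (11) is less than $\kappa$. By Hölder's inequality and $|y^\alpha-z^\alpha|\le|y-z|^\alpha$ for $0<\alpha<1$, the functional $\int F$ is uniformly $L^1$-continuous on pairs of nonnegative functions of integral at most one. We can therefore choose $\epsilon\in(0,1)$ and $\kappa'<\kappa$ such that
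$$\int F(f,f')\le\kappa'\tag{12}$$
for any such pair lying within $4\epsilon$ of $b_{n,j}$ and $b_{n',j}$, respectively, for some $n,n',j$.

### S3.2 The task

For each $p\in\mathcal P$, choose $n$ with $\|p-g_n\|_1\le\epsilon$. Then $|\int p\,\xi_n-t|\le\epsilon$. Changing $\xi_n$ on a set of $p$-probability at most $\epsilon$ gives a code $\theta_p$ with $\Pr(\theta_p=1)=t$ exactly. Define
$$f_{p,j,\delta}=(1-\delta)\,p\,K_{j\theta_p}+\delta P_j,\qquad 0<\delta\le\epsilon .$$
This function has integral $P_j$ and lies within $4\epsilon$ of $b_{n,j}$. We call $j$ its *type*. The task consists of all the bounded payoffs $\log f_{p,j,\delta}$.

Jensen's inequality gives $G(p)\le D(p)$. Using $f_{p,j,\delta}$ with $\delta\to0$ gives $G(p)\ge D(p)+\log\eta$. Since $\mathbb E\,D(p_Y)-D(p)=I(s;Y)$, the first assertion follows.

### S3.3 The optimal codes

Take any prior $p$ and any code $\theta$, with response law $P'$. Suppose that the decoder uses payoff $\log f_r$, of type $j_r$, after response $r$. Its expected payoff is
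$$\Pi=\sum_r\int p\,K_{r\theta}\log f_r .$$

If $j_0=j_1$, then Jensen's inequality and Eq. (12) give
$$\Pi\le\int p\log F(f_0,f_1)\le D(p)+\log\kappa' .$$

If $j_0\ne j_1$, we use the identity $\sum_r\int pK_{r\theta}\log(pK_{r\theta})=D(p)+\log\kappa$. The log-sum inequality then gives
$$\Pi\le D(p)+\log\kappa-D_{\rm KL}\big(P'\,\|\,(P_{j_0},P_{j_1})\big).$$

The code $\theta_p$, decoded with $f_r=f_{p,r,\delta}$, earns at least $D(p)+\log\kappa+\log(1-\delta)$. Letting $\delta\to0$ shows that $\theta_p$ is optimal.

By the two upper bounds, every optimal code has $P'=(P_0,P_1)$ or $P'=(P_1,P_0)$. Thus $\Pr(\theta=1)$ is $t$ or $1-t$, and the constraint excludes $1-t$. ∎

## S4 Homeostasis implies the infomax value: proof of Theorem 3

By the two assumptions and Eq. (8),
$$W_p(\lambda)=\int_\lambda^\infty M(x)\,dx=:W(\lambda)$$
for all $p$. Consequently, every code at every prior satisfies
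$$v_p(\theta)\le W(\lambda)+\lambda\,\mathbb E_pC(\theta(s))\qquad\text{for all }\lambda>0.\tag{13}$$

Let $B_N$ be the supremum of $v_p(X)$ over all $p\in\mathcal P$ and all functions $X$ of $s$ with at most $2^N$ values. Define
$$a=\inf_{N\ge1}\frac{B_N}{N\log2}.$$

### S4.1 A noiseless bit has bounded value

Choose a response event with different probabilities under $\theta_{\rm off}$ and $\theta_{\rm on}$, and read out its indicator. Let $\rho\in(0,1)$ be an upper bound on the Bhattacharyya coefficient of the two resulting Bernoulli laws.

Let $X$ be a binary function of $s$. We transmit it by a loop that spends activity only on correcting errors, a familiar device in feedback communication [19]. Let $\hat X_n$ be the most probable value of $X$ given $Y^n$. At step $n$, use $\theta_{\rm off}$ if $X(s)=\hat X_n$, and use $\theta_{\rm on}$ otherwise.

After any history, the two values of $X$ use opposite parameters. Induction therefore gives
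$$\Pr(\hat X_n\ne X)\le\sum_{y^n}\sqrt{\Pr(y^n\mid X=0)\Pr(y^n\mid X=1)}\le\rho^n .$$
Step $n$ thus has expected cost at most $C(\theta_{\rm on})\rho^n$. Apply Eq. (13) at that step with $\lambda=\rho^{-n/2}$. Eqs. (6) and (7) yield
$$v_p(X)\le\sum_{n\ge0}\Big[W(\rho^{-n/2})+C(\theta_{\rm on})\rho^{n/2}\Big].$$
The sum is finite by the decay assumption, and it depends on neither $p$ nor $X$. Hence $B_1<\infty$. The chain rule gives $B_N\le NB_1$, so every $B_N$ is finite, as is $a$.

### S4.2 Lower bound on $W$

Fix $\lambda$ and a histogram $q$ of finite mean cost. We show that
$$aI(q)\le W(\lambda)+\lambda\,\mathbb E_qC.\tag{14}$$
This is immediate if $I(q)=0$, so let $0<R<I(q)$.

Mutual information is the supremum over finite quantizations, so some finite-valued function $Y$ of $r$ has $I(\theta;Y)>R$. This information and the mean cost are determined by the $q$-mean of the finite-dimensional vector
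$$\big(\Pr(Y=\cdot\mid\theta),\ H(\Pr(Y=\cdot\mid\theta)),\ C(\theta)\big).$$
The mean of an integrable random vector lies in the convex hull of its range. A finitely supported histogram therefore has the same $I(\theta;Y)$ and the same mean cost.

We now use the coding theorem for finite memoryless channels with input costs [20]. For each $\epsilon\in(0,1)$ and all large $n$, it provides $2^N$ codewords of length $n$, where $N=\lfloor nR/\log2\rfloor$. Each has total cost at most $n(\mathbb E_qC+\epsilon)$ and decoding error probability at most $\epsilon$.

Take any $p$ and any function $X$ of $s$ with at most $2^N$ values. Transmit its codeword by a loop, and let $Z$ indicate a decoding error. Given $Y^n$, the variable $Z$ is a binary function of $s$. Given also $Z=0$, the message $X$ is known. The chain rule and Eq. (13) give
$$v_p(X)\le v_p(Y^n,Z,X)\le n\big[W(\lambda)+\lambda(\mathbb E_qC+\epsilon)\big]+B_1+\epsilon B_N .$$
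Take the supremum over $p$ and $X$, and use $aN\log2\le B_N<\infty$:
$$(1-\epsilon)\,aN\log2\le n\big[W(\lambda)+\lambda(\mathbb E_qC+\epsilon)\big]+B_1 .$$
Divide by $n$ and let $n\to\infty$, then $\epsilon\to0$, then $R\uparrow I(q)$. This proves Eq. (14).

### S4.3 Upper bound on $W$

We first bound the value of an arbitrary readout by its information. A subscript 2 denotes measurement in bits.

A finite-valued function $X$ of $s$ has a binary prefix code of mean length at most $H_2(X)+1$. Reveal its codeword in blocks of $N$ bits, padding the last block. Whether another block is needed is determined by the earlier ones, and each needed block has conditional value at most $B_N$. Hence
$$v_p(X)\le B_N\Big(1+\frac{H_2(X)+1}N\Big).$$

Now let $Y$ be any readout, and write $i=I_2(s;Y)$. The strong functional representation lemma [21] provides a variable $Z$, independent of $s$, such that
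$$Y=g(s,Z),\qquad H_2(Y\mid Z)\le i+\log_2(i+1)+4 .$$
Fix payoffs $(u_y)$, apply the preceding bound to each function $g(\cdot,z)$, and average over $z$. Taking the supremum over payoffs gives
$$v_p(Y)\le B_N\Big(1+\frac{i+\log_2(i+1)+5}N\Big).\tag{15}$$

Fix $\lambda$ and put $J=\sup_pI(q_{p,\lambda})$. This is finite by regularity, because all these histograms have mean cost $M(\lambda)$. At every prior, the adapted code has value $W(\lambda)+\lambda M(\lambda)$.

Run a loop for $n$ steps. At each step, use the adapted code for the current posterior, with a readout whose value is within $1/n$ of the value of that code. The chain rules for value and information give
$$v_p(Y^n)\ge n\big[W(\lambda)+\lambda M(\lambda)\big]-1,\qquad I(s;Y^n)\le nJ .$$
Insert these bounds in Eq. (15), divide by $n$, and let $n\to\infty$. We obtain
$$W(\lambda)+\lambda M(\lambda)\le\frac{B_N}{N\log2}\,J\qquad\text{for every }N.$$
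Taking the infimum over $N$ and using Eq. (14),
$$W(\lambda)\le aJ-\lambda M(\lambda)\le\sup_q\big\{aI(q)-\lambda\,\mathbb E_qC\big\}\le W(\lambda).$$
This proves Eq. (4) and the statement about adapted histograms.

If $q_{p,\lambda}$ is independent of $p$, it attains the supremum. For $a>0$, it therefore maximizes $I$ subject to $\mathbb E_qC\le M(\lambda)$. For $a=0$, we have $W\equiv0$ and $M\equiv0$. Regularity then gives $I(q)=0$ for all histograms of zero cost, so the conclusion also holds. ∎

## S5 Recovering the task: proof of Theorem 4

### S5.1 The area equals the value of one observation

Let $|u|\le b$ for all payoffs. Given $\epsilon>0$, choose $c>0$ such that parameters of cost below $c$ have response distributions within $\epsilon$ of the resting one in total variation. The resting response has value zero, so Markov's inequality gives
$$v_p(\theta)\le2b\big(\epsilon+\mathbb E_pC/c\big).$$
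Thus $W_p(\lambda)\le2b\epsilon$ for $\lambda\ge2b/c$, and so $W_p(\lambda)\to0$ as $\lambda\to\infty$. By Eq. (8),
$$A(p)=\lim_{\lambda\downarrow0}W_p(\lambda)=\sup_\theta v_p(\theta),\tag{16}$$
where the supremum is over codes of finite mean cost.

### S5.2 Every complete loop gives an upper bound

Take any readout $Y$ and payoffs $(u_y)$. Let $X(s)$ be the first index maximizing $u_y(s)$. Then $\mathbb E\,u_Y(s)\le\mathbb E\,u_X(s)$.

In a complete loop, martingale convergence shows that $X$ can be guessed from $Y^n$ with vanishing error. Eq. (7) therefore gives $v_p(Y^n)\to L(p)$. By Eqs. (6) and (16),
$$L(p)\le\mathbb E\sum_nA\big(p^{(n)}\big).$$

### S5.3 A complete loop nearly attains the bound

Always choosing the most valuable code need not give a complete loop, because a single noisy response may be worthless while regret remains. We therefore insert exploratory steps when little value is at stake.

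Let $S_1,S_2,\dots$ list a countable generating family of subsets of $S$, with each set repeated infinitely often. To *probe* $S_j$, use $\theta_{\rm on}$ on $S_j$ and $\theta_{\rm off}$ elsewhere, and read out an event whose probability differs under these two parameters.

Fix $\epsilon>0$ and start a counter at $j=1$. At step $n$, proceed as follows.

- If $A(p^{(n)})\le\epsilon2^{-j}$, probe $S_j$ and increase $j$ by one.
- Otherwise, use Eq. (16) to choose a code and readout of value at least $A(p^{(n)})-\epsilon2^{-n-1}$.

Along every history,
$$\sum_nA\big(p^{(n)}\big)\le\sum_nv_{p^{(n)}}(Y_{n+1})+2\epsilon .$$
By Eq. (6), the left side has expectation at most $L(p)+2\epsilon<\infty$.

It follows that $A(p^{(n)})\to0$ almost surely, so the counter tends to infinity. Every generating set is then probed infinitely often, with fresh noise. By the law of large numbers, the outcomes almost surely determine which of these sets contain $s$. The loop is therefore complete, and letting $\epsilon\to0$ proves Eq. (5). ∎
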